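\documentclass{article}
\usepackage{amssymb, amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\lcm}{lcm}
\begin{document}
\title{\bf The Periods of a Neuronal Recurrence Equation: a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eb\'el\'e and Ndoundam studied a neuronal recurrence equation built from $s$ primes lying
strictly between $2m$ and $3m$, with a threshold $\theta \geq 2m$. Their theorem says that
every solution reaches a cycle of length $1$ or $s \times \lcm(elt_1,\dots,elt_s)$, where the
$elt_i$ are among these primes. Firstly, we prove in a few lines that every solution has such
a number as a period, by showing that the gaps between the firings of an auxiliary neuron
eventually never decrease. Secondly, we show that for $s \geq 2$ this period is not always the
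least one, which corrects the original statement, and we list the least periods exactly.
Thirdly, with the same correction, we obtain a generalized period-halving bifurcation by
lowering one coefficient at a time.
\end{abstract}

\section{Introduction}

A single neuron that remembers its last $k$ states can be described, following Caianiello and
De Luca \cite{CL66}, by the neuronal recurrence equation
\begin{equation} \label{eq:general}
x(n) = {\bf 1}\Big( \sum_{j=1}^{k} a_j\, x(n-j) - \theta \Big), \qquad n \geq k,
\end{equation}
where:
\begin{itemize}
\item $x(n) \in \{0,1\}$, and the neuron {\it fires} at time $n$ if $x(n)=1$;
\item the initial terms $x(0),\dots,x(k-1)$ are arbitrary;
\item the real number $a_j$ is the coefficient of the lag $j$, the sum is the {\it potential}
      at time $n$, and $\theta$ is the threshold;
\item ${\bf 1}(v)$ equals $1$ for $v \geq 0$ and $0$ for $v<0$.
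\end{itemize}

For some coefficients, all the cycles of Equation (\ref{eq:general}) are short. For example,
their lengths divide $k+1$ when $a_j=a_{k+1-j}$ for all $j$ \cite{CMG88}. Long cycles were
built in \cite{CTT92, TT93} by shuffling short ones. Eb\'el\'e and Ndoundam \cite{EN15} took
an equation of this second kind, Equation (\ref{eq:y}) below, and studied its cycles from
every initial configuration. Their main result \cite[Theorem 1]{EN15} is our subject. We know
of no proof of it other than theirs.

Concerning the proof:
\begin{itemize}
\item the argument of \cite{EN15} uses chains in periodic sequences, a lemma on the
      intersection of chains with coprime steps, two arguments by contradiction, and a
      composition lemma quoted from \cite{Nd12};
\item the argument given here rests on one identity. When an auxiliary neuron fires after
      successive gaps $b$ and $a$, past its first few firings, its potential exceeds the
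      threshold by $(a-b)/2$. So the gaps never decrease, and they become constant. No
      earlier result on these equations is assumed.
\end{itemize}

Concerning the statement:
\begin{itemize}
\item in \cite{EN15}, the length of every cycle is said to be $1$ or
      $s \times \lcm(elt_1,\dots,elt_s)$, where $s$ is the number of primes used in the
      equation and the $elt_i$ are among them;
\item we prove that one of these numbers is always a period, and that each of them is the
      least period of some solution. However, length is defined in \cite{EN15} as the
      {\it least} period, and in that sense the statement is false whenever $s \geq 2$,
      because further values occur. Theorem \ref{th:main} gives the complete list.
\end{itemize}

Section 2 recalls the earlier work. Section 3 studies the gaps between firings, and Section 4
deduces the periods. Section 5 treats the bifurcation and Section 6 concludes. The proofs are
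in the Appendix.

\section{Previous Results}

We call $T \geq 1$ a {\it period} of a sequence $x$ if $x(n+T)=x(n)$ for all large $n$. The
periods of $x$ are the multiples of its {\it least period}. For a solution of Equation
(\ref{eq:general}), the least period is the number of states in the cycle that it reaches.
A {\it $p$-train} is a 0-1 sequence that equals $1$ exactly on one residue class modulo $p$.

Cosnard, Tchuente and Tindo \cite{CTT92} observed that multiplying all the lags of an equation
by $s$ gives an equation whose solutions are shuffles of $s$ solutions of the first. They used
this to produce periods equal to $s$ times a least common multiple. Ndoundam \cite{Nd12}
noticed that a shuffle of constant sequences can have a smaller least period. The same can
happen with nonconstant sequences, and this is the case missed in \cite{EN15}. Periods of
general shuffles are studied in \cite{Go96}, and the divisibility argument that we use for
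them is standard.

The coefficients below are those of \cite{EN15}, where they are modelled on those of Tchuente
and Tindo \cite{TT93}. The two parts of our Proposition \ref{pr:u} correspond to Proposition 5
and Lemma 4 of \cite{EN15}; the latter is attributed there to the method of \cite{TT93}. The
observation that a single negative coefficient prevents firing is also used in \cite{EN15}.
Controlling a threshold network by a monotone quantity is a classical idea \cite{GM90}. What
we add is the use of the gap as that quantity, the exact list of least periods, and the
explicit family of Section 5.

\section{Characterization of the gaps between firings}

\begin{notation} \label{no:main}
Throughout the paper:
\begin{itemize}
\item $m$ is a positive integer, $k=6m$, and $\theta \geq 2m$ is a real number;
\item $P=\{p_0<p_1<\dots<p_{s-1}\}$ is a nonempty set of primes with $2m<p_i<3m$, and
      $2P=\{2p : p \in P\}$;
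\item for $1 \leq j \leq k$,
\begin{equation} \label{eq:c}
c(j)=\begin{cases}
\theta/2-(3m-p) & \text{if $j=p$ with $p \in P$,}\\
\theta/2+(3m-p) & \text{if $j=2p$ with $p \in P$,}\\
-k(\theta+m)    & \text{otherwise.}
\end{cases}
\end{equation}
\end{itemize}
\end{notation}

The function $c$ is called $coef_1$ in \cite{EN15}. The following lemma describes the sets of
lags that can make the neuron fire.

\begin{lemma} \label{le:lags}
Let $J \subseteq \{1,\dots,k\}$ satisfy $\sum_{j \in J} c(j) \geq \theta$. Then:
\begin{itemize}
\item[(a)] $J$ has at least two elements, and $J \subseteq P \cup 2P$. In particular, all its
           elements exceed $2m$.
\item[(b)] If $J=\{a,\,a+b\}$ with $b>2m$, then $a \in P$ and $a \geq b$.
\end{itemize}
\end{lemma}

The auxiliary neuron is
\begin{equation} \label{eq:u}
u(n)={\bf 1}\Big( \sum_{j=1}^{k} c(j)\,u(n-j)-\theta \Big), \qquad n \geq k.
\end{equation}
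Taking for $b$ and $a$ two successive gaps between its firings, we obtain all its cycles.

\begin{proposition} \label{pr:u}
Equation (\ref{eq:u}) has the following properties.
\begin{itemize}
\item[(a)] Every solution is eventually null, or eventually equal to a $p$-train with
           $p \in P$.
\item[(b)] The null sequence and all the $p$-trains with $p \in P$ are solutions.
\end{itemize}
\end{proposition}

Neither proof uses the primality of the elements of $P$.

\section{Characterization of all the periods}

The equation studied in \cite{EN15} has memory length $sk$ and reads
\begin{equation} \label{eq:y}
y(n)={\bf 1}\Big( \sum_{j=1}^{k} c(j)\,y(n-sj)-\theta \Big), \qquad n \geq sk.
\end{equation}

\begin{theorem} \label{th:main}
With the parameters of Notation \ref{no:main}, the following hold.
\begin{itemize}
\item[(a)] From any initial terms, the solution $y$ of Equation (\ref{eq:y}) either is
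eventually null, and so has period $1$, or has a period
\[
s \times \lcm(elt_1,\dots,elt_s), \qquad elt_1,\dots,elt_s \in P,
\]
such that its least period is $e \times \lcm(elt_1,\dots,elt_s)$ for a divisor $e$ of $s$.
\item[(b)] The least periods of the solutions are exactly $1$ and the numbers
\[
e \times \prod_{q \in Q} q, \qquad
\text{where } e \mid s, \quad Q \subseteq P, \quad 1 \leq |Q| \leq e.
\]
\end{itemize}
\end{theorem}

Part (a) contains Theorem 1 of \cite{EN15}, with length read as a period that need not be the
least. Its proof needs only Lemma \ref{le:lags} and Proposition \ref{pr:u}(a). Part (b) is a
complement: the value $e=s$ gives all the lengths other than $1$ listed in \cite{EN15}, and
the proper divisors of $s$ give the missing ones.

\medskip
\noindent{\bf Example:} Take the parameters of the example in \cite{EN15}, namely $m=5$,
$\theta=12$, $P=\{11,13\}$ and $s=2$. In Equation (\ref{eq:y}), the lags $22, 26, 44, 52$ have
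the coefficients $2, 4, 10, 8$. The other even lags up to $60$ have the coefficient $-510$,
and the odd lags have the coefficient $0$. Let $y(n)=1$ exactly when $11 \mid n$.
\begin{itemize}
\item If $11 \mid n$, the potential is $2+10=\theta$.
\item Otherwise $y(n-f)=1$ for some $f \in \{2,4,\dots,20\}$, and the potential is negative.
\end{itemize}
So $y$ is a solution with least period $11$. The list of \cite{EN15} is $1, 22, 26, 286$,
whereas the complete list is $1, 11, 13, 22, 26, 286$.

\begin{remark}
In \cite{EN15} the primes are taken ``between'' $2m$ and $3m$. We exclude the endpoints, as in
\cite{Nd12}. This matters only for $m=1$, and there it is necessary. Indeed, $P=\{2,3\}$ and
$\theta=2$ would give $(c(1),\dots,c(6))=(-18,0,1,2,-18,1)$. A $4$-train would then solve
Equation (\ref{eq:u}) and an $8$-train would solve Equation (\ref{eq:y}), although $8$ does
not divide $2 \times \lcm(2,3)$.
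\end{remark}

\section{Generalized Bifurcation}

Theorem 2 of \cite{EN15} asserts the existence of equations $z(n,d)$ in whose periods the
primes $p_0,\dots,p_d$ no longer appear, whatever the initial configuration. This is called a
generalized period-halving bifurcation. The equations are not written out there; it is
indicated that they can be built from another system of coefficients. We obtain such a family
directly from Equation (\ref{eq:y}).

Fix any $\varepsilon>0$. For $0 \leq d \leq s-1$, put
\[
c_d(j)=\begin{cases}
c(j)-\varepsilon & \text{if $j \in \{2p_0,\dots,2p_d\}$,}\\
c(j)             & \text{otherwise,}
\end{cases}
\]
and consider
\begin{equation} \label{eq:z}
z(n,d)={\bf 1}\Big( \sum_{j=1}^{k} c_d(j)\,z(n-sj,d)-\theta \Big), \qquad n \geq sk.
\end{equation}

\begin{theorem} \label{th:bif}
With the parameters of Notation \ref{no:main} and any $\varepsilon>0$:
\begin{itemize}
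\item for $0 \leq d \leq s-2$, both parts of Theorem \ref{th:main} hold for Equation
      (\ref{eq:z}), with $P$ replaced by $\{p_{d+1},\dots,p_{s-1}\}$ and $s$ unchanged;
\item for $d=s-1$, every solution of Equation (\ref{eq:z}) is eventually null.
\end{itemize}
\end{theorem}

Thus an arbitrarily small decrease of the single coefficient at the lag $2sp_d$ removes the
prime $p_d$ from all the least periods. As in Section 4, a solution that is not eventually
null has a period of the form $s \times \lcm(elt_1,\dots,elt_s)$, which need not be its least
period.

\section{Conclusion}

The cycles of Equation (\ref{eq:u}) are determined by the fact that the gaps between firings
eventually never decrease. The periods of Equations (\ref{eq:y}) and (\ref{eq:z}) follow by
separating the times into residue classes modulo $s$. This separation also yields the least
periods, including those absent from the list of \cite{EN15}.

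\appendix
\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{le:lags}}

(a) For $p \in P$ we have $0<3m-p<m \leq \theta/2$, so every coefficient is less than
$\theta$. As $\theta>0$, the set $J$ has at least two elements. If one of them were outside
$P \cup 2P$, the sum would be at most $(k-1)\theta-k(\theta+m)<0$.

(b) Both $a$ and $b$ exceed $2m$, and $a+b \leq 6m$. Hence $a<4m<a+b$. The elements of $P$ are
below $4m$ and those of $2P$ are above, so $a \in P$ and $a+b \in 2P$. By Equation
(\ref{eq:c}),
\[
0 \;\leq\; c(a)+c(a+b)-\theta \;=\; (a-3m)+\Big(3m-\frac{a+b}{2}\Big) \;=\; \frac{a-b}{2}.
\]
$\blacksquare$

\medskip
\noindent{\bf Proof of Proposition \ref{pr:u}}

For $n \geq k$, let $J(n)=\{ j : 1 \leq j \leq k,\ u(n-j)=1 \}$. The potential at time $n$ is
$\sum_{j \in J(n)} c(j)$.

(a) Let $u$ be a solution that is not eventually null. Let $t_0<t_1<\cdots$ be the times
$n \geq k$ at which $u(n)=1$, and put $g_i=t_i-t_{i-1}$ for $i \geq 1$. Lemma \ref{le:lags}(a)
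applies to each $J(t_i)$. For $i \geq 1$ the least element of this set is $g_i$, so $g_i>2m$.

Now let $i \geq 3$. The set $J(t_i)$ has at least two elements, and $g_i+g_{i-1}+g_{i-2}>k$.
Therefore
\[
J(t_i)=\{g_i,\ g_i+g_{i-1}\}.
\]
Lemma \ref{le:lags}(b) gives $g_i \in P$ and $g_i \geq g_{i-1}$. A nondecreasing sequence in
the finite set $P$ is eventually equal to some $p \in P$, so $u$ is eventually a $p$-train.

(b) The null sequence is a solution because $\theta>0$. Let $u$ be a $p$-train, let
$n \geq k$, and let $a \leq p$ be the least element of $J(n)$.
\begin{itemize}
\item If $a=p$, then $u(n)=1$ and $J(n)=\{p,2p\}$. The potential is exactly $\theta$, as
      required.
\item If $a<p$, then $u(n)=0$. Suppose that the potential is at least $\theta$. Lemma
      \ref{le:lags}(a) gives $a>2m$, so $a+p \leq k<a+2p$ and $J(n)=\{a,a+p\}$. Lemma
      \ref{le:lags}(b) then gives $a \geq p$, a contradiction.
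\end{itemize}
$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{th:main}(a)}

Put $y_r(n)=y(sn+r)$, and call $y_0,\dots,y_{s-1}$ the {\it tracks} of $y$. Writing Equation
(\ref{eq:y}) at time $sn+r$ shows that $y$ is a solution if and only if every track solves
Equation (\ref{eq:u}). By Proposition \ref{pr:u}(a), each track is eventually null or
eventually a $p$-train with $p \in P$. Let $Q$ be the set of the primes $p$ that occur.

If $Q$ is empty, $y$ is eventually null. Otherwise, list $Q$ as $elt_1,\dots,elt_s$, with
repetitions if needed, and put
\[
L=\lcm(elt_1,\dots,elt_s)=\prod_{q \in Q} q.
\]
Every track has period $L$, so $y$ has period $sL$, and the least period $T$ of $y$ divides
$sL$. Since $sT$ is a period of $y$, every track has period $T$, so $L$ divides $T$. Hence
$T=eL$ with $e \mid s$. \\
$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{th:main}(b)}

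The null solution has least period $1$. Note also that $s<m$, so $s$ is coprime to every
element of $P$.

Firstly, let $y$ be a solution that is not eventually null, with $Q$, $L$ and $T=eL$ as above.
We show that $|Q| \leq e$. For every $r \geq 0$, let $\pi(r)$ be the least period of
$y_r(n)=y(sn+r)$. The sequence $y_{r+s}$ is a shift of $y_r$, and $y_{r+T}$ eventually equals
$y_r$. So $\pi$ is invariant under the translations by $s$ and by $T$, hence under the
translation by $\gcd(s,eL)=e$. It therefore takes at most $e$ values, and these include the
elements of $Q$.

Secondly, let $e \mid s$, let $Q=\{q_0,\dots,q_{t-1}\} \subseteq P$ have $t$ elements with
$1 \leq t \leq e$, and let $L$ be their product. For $0 \leq r<e$, let $v_r$ be the indicator
of the multiples of $q_r$ if $r<t$, and the null sequence otherwise. Define
\[
y(en+r)=v_r(n), \qquad n \geq 0, \quad 0 \leq r<e.
\]
The track of index $ei+r$ is $n \mapsto v_r\big((s/e)n+i\big)$. It is null if $r \geq t$. It
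is a $q_r$-train if $r<t$, because $s/e$ is invertible modulo $q_r$. By Proposition
\ref{pr:u}(b), $y$ is a solution.

The least period $T$ of $y$ divides $eL$ by construction, and $L \mid T$ as in part (a). The
sequence $n \mapsto y(en+T)$ eventually equals $v_0$, and it is a shift of $v_r$ for
$r=T \bmod e$. Among the $v_r$, only $v_0$ has least period $q_0$, so $e \mid T$. Since $e$
and $L$ are coprime, $T=eL$. \\
$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{th:bif}}

Consider Equation (\ref{eq:u}) with $c_d$ in place of $c$. Since $c_d \leq c$, any set $J$
with $\sum_{j \in J} c_d(j) \geq \theta$ satisfies the hypothesis of Lemma \ref{le:lags}. The
proof of Proposition \ref{pr:u}(a) therefore applies unchanged: every solution is eventually
null or eventually a $p_i$-train for some $i$.
\begin{itemize}
\item If $i \leq d$, a $p_i$-train has potential $\theta-\varepsilon$ at the times where it
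      equals $1$. So no solution is eventually a $p_i$-train.
\item If $i>d$, the potential of a $p_i$-train is still $\theta$ at those times, and it has
      not increased at the other times. So the train is still a solution, as is the null
      sequence.
\end{itemize}
Thus Proposition \ref{pr:u} holds for $c_d$, with $\{p_{d+1},\dots,p_{s-1}\}$ in place of $P$.
The proof of Theorem \ref{th:main} uses only that proposition and the fact that $s$ is coprime
to the primes, so it applies to Equation (\ref{eq:z}). For $d=s-1$ no prime remains, and every
track is eventually null. \\
$\blacksquare$

\end{document}
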